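# Class Imbalance in the Teacher–Student Perceptron: A Short Proof of the Exact Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pezzicoli, Ros, Landes and Baity-Jesi model anomaly detection by a teacher–student spherical perceptron with an imbalanced training set. They solve it by the replica method under the replica-symmetric ansatz. We prove their solution from that ansatz alone, for every data abundance, imbalance, teacher bias and positive temperature. The free energy, the saddle-point equations and the performance metrics follow from second-moment estimates and the divergence theorem. We also verify the ansatz for scarce data and a fixed bias, and show by counterexamples that it cannot be dropped in general.

## 1 INTRODUCTION

How many anomalies should a training set contain? Pezzicoli, Ros, Landes and Baity-Jesi [1] study this question in a perceptron whose class proportions can be tuned. Their paper has no numbered theorem. Its main result is the solution of the model: a formula for the free energy, five equations for the order parameters, and the resulting train and test metrics. Its conclusions about imbalance come from solving these equations numerically.

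The derivation makes one assumption about the model, replica symmetry. It then computes integer moments of the partition function by Fourier integrals, continues them to $n\to0$, and exchanges two limits. We keep the assumption and replace the formal calculation by a short proof.

**Contributions.**

1. **The solution follows from the ansatz alone** (Theorem 1). There is no restriction on the amount of data, the imbalance or the positive temperature. The proof uses no analytic continuation, interpolation, log-concavity or uniqueness of solutions.
2. **The ansatz cannot be dropped in general** (Proposition 2). It holds for scarce data and a fixed bias. With a learned bias, the equations can have no solution, and the variational form of the free energy can be false.
3. **Balanced training is not optimal** (Proposition 3). For scarce data we derive this numerical finding of [1] analytically from the equations.

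**Related work.** The closest argument is Mézard's heuristic cavity derivation [3] of Gardner's formula [2], which adds a sample and then a weight. Rigorous versions for concave potentials and half-spaces are due to Shcherbina and Tirozzi [4] and Talagrand [5]. Chen and El Alaoui [6] allow a planted signal. For smooth concave potentials, Camilli, Contucci and Mingione [7] identify the free energy with the replica-symmetric functional at the physical overlaps. These rigorous works use log-concavity, which the error-counting loss lacks at positive temperature. A variational formula without replica symmetry is known for bounded continuous potentials and no teacher [8]; see [9] for related results. We know of no earlier proof for the model of [1].

Several of our ingredients are borrowed. Gaussian limits for random projections go back to Sudakov and to Diaconis and Freedman [10], and Wee and Tatikonda [11] treat nonzero overlap. Our Lemma 2 is a version for densities. Computing a free energy from its increments is the scheme of Aizenman, Sims and Starr [12]. Appendix B follows Talagrand's high-temperature method [5]. The simplification is that the cavity expansion in a weight disappears: one exact identity and a second use of Lemma 2 replace it.

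## 2 FRAMEWORK

**Problem Setting.** Let $\varphi$ be the standard normal density and $H(x)=\int_x^\infty\varphi$. A student is a unit vector $v=\mathbf w/\sqrt N\in\mathbb R^N$ with a bias $b$. The teacher is $e_1$, with bias $b_0$.

**Modeling Class Imbalance.** Write $\rho=\rho_{\rm train}$, $\alpha_+=\alpha\rho$ and $\alpha_-=\alpha(1-\rho)$. There are $P_\sigma=\lfloor\alpha_\sigma N\rfloor$ samples with label $\sigma=\pm1$, all independent. Each is a standard Gaussian vector $S$ conditioned on $\sigma(S_1+b_0)>0$, an event of probability $c_\sigma=H(-\sigma b_0)$.

**Gibbs Measure.** As in the calculation of [1], each error costs one unit. At inverse temperature $\beta$, put

$$f(x)=e^{-\beta}+(1-e^{-\beta})\mathbf 1\{x>0\},\qquad h_\ell=v\cdot S^\ell+b,\qquad f_\ell=f(\sigma_\ell h_\ell),$$

$$Z=\iint\prod_\ell f_\ell\;dv\,\pi(db).$$

Here $dv$ is the uniform probability measure on the sphere. We write $\langle\cdot\rangle$ for the Gibbs average, also over independent draws $(v^i,b^i)$ called replicas, and $\mathbb E$ for expectation.

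The flat measure $db$ of [1] makes $Z$ infinite, since $f\ge e^{-\beta}$. For a *learned bias* we therefore let $\pi$ be any probability density with Lipschitz logarithm. It may be flat on an arbitrarily long interval, and it does not appear in the formulas. For a *fixed bias*, $\pi$ is a point mass. This includes the case $b=b_0$ treated in [1].

## 3 THEORETICAL ANALYSIS

### 3.1 Statistical Mechanics Approach

The ansatz of [1] gives all replicas the same mutual overlap, teacher overlap and bias. In probabilistic terms:

> **(RS)** There are real constants $q,R,\bar b$ such that $v^1\cdot v^2\to q$, $v^1\cdot e_1\to R$ and $b^1\to\bar b$ in probability under $\mathbb E\langle\cdot\rangle$ as $N\to\infty$.

Let $\mathsf E$ average over three scalar variables. The label $\sigma$ equals $+1$ with probability $\rho$. Given $\sigma$, the variable $y$ is standard normal conditioned on $\sigma(y+b_0)>0$. The variable $t$ is an independent standard normal. For $R^2\le q<1$ define

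$$\psi(u)=\log\big[e^{-\beta}+(1-e^{-\beta})H(-u)\big],\qquad U=\sigma\,\frac{Ry+\sqrt{q-R^2}\,t+\bar b}{\sqrt{1-q}},\qquad \Lambda=\frac{\psi'(U)}{\sqrt{1-q}},$$

$$\Phi(q,R,\bar b)=\frac12\log(1-q)+\frac{q-R^2}{2(1-q)}+\alpha\,\mathsf E\,\psi(U),$$

$$\hat R=\varphi(b_0)\sum_{\sigma=\pm}\frac{\alpha_\sigma}{c_\sigma}\,\mathsf E_t\Lambda\big|_{y=-b_0},\qquad \hat q=\alpha\,\mathsf E\Lambda^2. \tag{1}$$

### 3.2 Theoretical Results

**Theorem 1 (the solution of [1]).** *Let $\alpha,\beta\in(0,\infty)$, $\rho\in[0,1]$ and $b_0\in\mathbb R$, and assume (RS). Then $R^2\le q<1$ and the following hold.*

*(i) $N^{-1}\mathbb E\log Z\to\Phi(q,R,\bar b)$.*

*(ii) The order parameters satisfy*

$$R=(1-q)\hat R,\qquad q=(1-q)^2(\hat q+\hat R^2), \tag{2}$$

*and, if the bias is learned,*

$$\mathsf E[\sigma\Lambda]=0. \tag{3}$$

*(iii) The mean training error tends to $\mathsf E[e^{-\beta-\psi(U)}H(U)]$. The recall ($\sigma=+$) and the specificity ($\sigma=-$) tend to*

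$$\mathsf E\Big[H\Big(-\sigma\frac{Ry+\bar b}{\sqrt{1-R^2}}\Big)\,\Big|\,\sigma\Big]. \tag{4}$$

The other test metrics of [1] are explicit functions of recall, specificity and $\rho_{\rm test}$.

Equations (1)–(3) are the five saddle-point equations of [1]. Their variable $u$ equals $-\sigma U$ after $t\mapsto-t$, and

$$\psi'(U)=\frac{\sigma\varphi(u)}{(e^{\sigma\beta}-1)^{-1}+H(u)}.$$

Their form of $\hat R$ results from shifting $t$ by $b_0R/\sqrt{q-R^2}$. Their $-\beta\mathcal F$ becomes $\Phi$ once the conjugate parameters are eliminated.

**Idea of the proof.** Under (RS), the Gibbs measure looks Gaussian with variance $1-q$ along an independent random direction. Adding a sample reweights a random half-space, whose Gaussian mass gives $\psi(U)$. Removing a dimension cuts by a random hyperplane, and the Gaussian density there gives the other two terms of $\Phi$. The divergence theorem writes the mean student as a sum of forces exerted by the samples, which gives (2). Appendix A contains the whole proof.

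**Proposition 2 (the role of the ansatz).** *Fix $b_0$.*

*(a) For each $\beta$ there is $\alpha_0>0$ such that, for $\alpha<\alpha_0$ and every $\rho$, (RS) holds for every fixed bias $b$. Call its limits $q_b,R_b$. For the same $\alpha$ and a learned bias, $N^{-1}\mathbb E\log Z\to\sup_b\Phi(q_b,R_b,b)$, with no ansatz.*

*(b) If $0<\rho<1$ and $|\log\frac{\rho}{1-\rho}|>\beta$, then (1)–(3) have no solution for small $\alpha$. Hence (RS) fails there for a learned bias.*

*(c) For a learned bias, there are $\alpha,\beta\in(0,\infty)$ and $\rho\in(0,1)$ with*

$$\limsup_N N^{-1}\mathbb E\log Z<\sup_{|R|<1,\;b\in\mathbb R}\ \inf_{R^2\le q<1}\Phi(q,R,b).$$

**Proposition 3 (optimal train imbalance).** *Fix $\beta$ and $b_0<0$, and let $\alpha$ be small. For $\rho$ near $1/2$, equations (1)–(3) have a unique solution, and $\partial R/\partial\rho>0$ at $\rho=1/2$.*

These propositions are proved in Appendices B–D. Theorem 1 does not use them.

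## 4 DISCUSSION

Theorem 1 is conditional on (RS), as is the calculation in [1]. Proposition 2(b) shows that the equations cannot hold for all parameters without a hypothesis. Part (c) shows that optimizing $\Phi$ in the usual way, even over arbitrarily large biases, does not give a formula valid for all parameters either.

We do not establish (RS) for a learned bias, nor at the parameter values plotted in [1]. Our counterexamples concern small $\alpha$ or extreme imbalance and make no claim about those plots. We do not treat $\beta=\infty$.

## 5 CONCLUSION

The replica-symmetric solution of the imbalanced perceptron is a rigorous consequence of its ansatz. Its energetic and entropic terms come from the same one-dimensional Gaussian limit, evaluated on a half-line and at a point.

---

## A PROOF OF THEOREM 1

Throughout, $N$ is large and constants $C$ do not depend on it. We use two simple facts repeatedly.

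- Removing a sample changes the Gibbs density by a factor in $[e^{-\beta},e^\beta]$. So (RS) survives the removal of boundedly many samples.
- Conditioning a Gaussian vector on its label multiplies the mean of a nonnegative variable by at most $1/c_\sigma$. So error bounds may be proved for an unconditioned sample.

### A.1 Random Projections

Let $D$ be the Gram determinant of $e_1,v^1,v^2$. It is at most $1-Q^2$ for each of their three overlaps $Q$.

**Lemma 1.** *For any probability measure on the sphere with density at most $e^{\alpha\beta N}$, we have $\langle D^{-2}\rangle\le e^{16\alpha\beta}+o(1)$, uniformly in the measure.*

*Proof.* Let $d$ be the distance from $v$ to a fixed subspace of dimension $k\in\{1,2\}$. Under the uniform measure, $d^2$ has law $\mathrm{Beta}(\frac{N-k}2,\frac k2)$, so the mean of $d^{-N/2}$ tends to $2^{k/2}$. By Jensen's inequality,

$$\langle d^{-4}\rangle\le\langle d^{-N/2}\rangle^{8/N}\le(3e^{\alpha\beta N})^{8/N}.$$

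Now $D=\operatorname{dist}(v^1,\mathbb Re_1)^2\operatorname{dist}(v^2,\operatorname{span}(e_1,v^1))^2$. Apply the bound to $v^2$ and then to $v^1$. ∎

The lemma applies to the Gibbs measure, so $q<1$. Also $q\ge R^2$, because $\langle v^1\cdot v^2\rangle=|\langle v\rangle|^2\ge\langle v\cdot e_1\rangle^2$. Let $v_\perp$ be the part of $v$ orthogonal to $e_1$.

**Lemma 2.** *Take the Gibbs measure with boundedly many samples removed, and an independent standard Gaussian vector $g$. Let $(z,c,\bar c)$ be either $(v,b,\bar b)$ or $(v_\perp,0,0)$. Let $p$ be the Gibbs density of $z\cdot g+c$, and let $\bar p$ be the normal density with mean $\langle z\rangle\cdot g+\bar c$ and variance $1-q$. Then*

$$\mathbb E\big(p(x)-\bar p(x)\big)^2\to0\ \text{ for every }x,\qquad \mathbb E\int|p-\bar p|\to0.$$

We use the continuous version of $p$, also written $\langle\delta(z\cdot g+c-x)\rangle$. It exists almost surely, because for each $b$ the Gibbs weight is constant on the cells of a finite hyperplane arrangement.

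*Proof.* Put $a=q$ in the first case and $a=q-R^2$ in the second. By (RS), in probability, $|z|^2\to a+1-q$, while $z^1\cdot z^2$, $z\cdot\langle z\rangle$ and $|\langle z\rangle|^2$ all tend to $a$.

View $\bar p$ as the density of $\langle z\rangle\cdot g+\bar c+\sqrt{1-q}\,\xi$, with a fresh standard normal $\xi$ for each factor $\bar p$. Integrate over $g$ first. Each of

$$\mathbb E\,p(x)^2,\qquad \mathbb E\,p(x)\bar p(x),\qquad \mathbb E\,\bar p(x)^2$$

becomes the $\mathbb E\langle\cdot\rangle$-average of a bivariate normal density at $(x,x)$. In all three cases the means tend to $\bar c$, the variances to $a+1-q$, and the covariance to $a$. The covariance determinants are at least $D$, $(1-q)D$ and $(1-q)^2$ respectively. By Lemma 1 the densities are uniformly integrable. So the three averages have the same limit, which proves the first claim.

To justify integrating over $g$ first, replace $\delta$ by a narrow Gaussian. This only increases the determinants. At fixed $N$, dominated convergence then shows that the smoothed values of $p(x)$ are Cauchy in $L^2$ as the width tends to zero.

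Finally, $\int|p-\bar p|=2\int(\bar p-p)_+$, and $\mathbb E\bar p(x)\le Ce^{-(x-\bar c)^2/4}$. Dominated convergence gives the second claim. ∎

### A.2 Train and Generalization Metrics

Fix a sample $S^\ell$ with label $\sigma$, and let $\langle\cdot\rangle_\ell$ be the Gibbs average without it. Thus $\langle\,\cdot\,\rangle=\langle\,\cdot\,f_\ell\rangle_\ell/\langle f_\ell\rangle_\ell$. Put

$$m=\langle v\rangle,\qquad \lambda_\ell=(1-e^{-\beta})\frac{\langle\delta(h_\ell)\rangle_\ell}{\langle f_\ell\rangle_\ell}.$$

We can write $\langle v\rangle_\ell\cdot S^\ell=\langle v\cdot e_1\rangle_\ell\,y+|\langle v_\perp\rangle_\ell|\,t$, where $y=S^\ell_1$ and $t$ is an independent standard normal. The two coefficients tend to $R$ and $\sqrt{q-R^2}$.

By Lemma 2, the law of $\sigma h_\ell/\sqrt{1-q}$ under $\langle\cdot\rangle_\ell$ approaches $\mathcal N(U,1)$, both in total variation and in its density at zero. Hence, with errors tending to zero in $L^2$,

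$$\langle f_\ell\rangle_\ell\approx e^{\psi(U)},\qquad \lambda_\ell\approx\Lambda,\qquad \sigma(m\cdot S^\ell+\bar b)\approx\sqrt{1-q}\,\big(U+\psi'(U)\big). \tag{5}$$

For the last relation, note that $U+\psi'(U)$ is the mean of $\mathcal N(U,1)$ reweighted by $f$. Means converge because $b\to\bar b$ in probability and $v\cdot S^\ell$ has a bounded fourth moment. All denominators are at least $e^{-\beta}$.

In the same way, $\langle\mathbf 1\{\sigma h_\ell<0\}\rangle\approx e^{-\beta-\psi(U)}H(U)$, which gives the training error. A student $(v,b)$ classifies a fresh sample of class $\sigma$ correctly with probability (4), evaluated at $(v\cdot e_1,b)$. Continuity and (RS) complete the proof of (iii).

### A.3 Saddle-Point Equations

For $a\in\mathbb R^N$, the tangent field $a-(a\cdot v)v$ has divergence $-(N-1)\,a\cdot v$ on the sphere. On $\{h_\ell=0\}$, the derivative of $h_\ell$ along this field is $a\cdot S^\ell+b\,a\cdot v$. Apply the divergence theorem on each cell where $\prod_\ell f_\ell$ is constant, and sum. This gives

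$$(N-1)\,a\cdot m=(1-e^{-\beta})\sum_\ell\sigma_\ell\,\frac{\big\langle\delta(h_\ell)\,(a\cdot S^\ell+b\,a\cdot v)\big\rangle_\ell}{\langle f_\ell\rangle_\ell}. \tag{6}$$

Almost surely this holds for all $a$, so we may take $a=e_1$ and $a=m$.

In each summand we may replace $b\,a\cdot v$ by $\bar bR$ or $\bar bq$ respectively, at a cost $o(1)$ in mean. Indeed, for $a=m$,

$$|b\,m\cdot v-\bar bq|\le e^\beta\big\langle|b\,v'\cdot v-\bar bq|\big\rangle_\ell,$$

where only $v'$ is averaged. The right side does not involve $S^\ell$. Averaging $\delta(h_\ell)$ over $S^\ell$ gives at most $\varphi(b)/c_\sigma$. The product $\varphi(b)|b\,v'\cdot v-\bar bq|$ is bounded and tends to zero in probability. The case $a=e_1$ is the same without $v'$.

Set $k=1-\alpha\bar b\,\mathsf E[\sigma\Lambda]$ and $K=-\alpha\,\mathsf E\psi''(U)$, and note that $-\psi''(u)=\psi'(u)(u+\psi'(u))$. Divide (6) by $N$, take expectations and insert (5). The two choices of $a$ give

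$$\alpha\,\mathsf E[\sigma\Lambda y]=kR,\qquad K+(1-q)k=1. \tag{7}$$

Gaussian integration by parts in $y$ has boundary term $\hat R$, and gives $\alpha\,\mathsf E[\sigma\Lambda y]=\hat R-KR/(1-q)$. By (7), $\hat R=R/(1-q)$. Integration by parts in $t$ gives

$$\alpha\,\mathsf E[U\psi'(U)]=kR^2-K\,\frac{q-R^2}{1-q}+1-k.$$

Therefore

$$(1-q)\hat q=K-\alpha\,\mathsf E[U\psi'(U)]=(1-R^2)\Big(\frac K{1-q}+k\Big)-1=\frac{q-R^2}{1-q}.$$

This proves (2). For a learned bias, integration by parts in $b$ gives $\sum_\ell\sigma_\ell\lambda_\ell=-\langle(\log\pi)'(b)\rangle=O(1)$. Divide by $N$ and use (5) to obtain (3).

### A.4 Free Energy

It suffices to show that $\mathbb E\log Z_N-\mathbb E\log Z_{N-1}\to\Phi$ in the Cesàro sense. Pass from size $N$ to size $N-1$ by removing first the surplus samples and then one dimension. By (5), a sample of class $\sigma$ contributes $\mathsf E[\psi(U)\mid\sigma]+o(1)$. On average $\alpha_\sigma$ such samples are removed, so the samples contribute $\alpha\,\mathsf E\psi(U)$.

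**Removing a dimension.** Let $Z$ now denote the partition function after the samples are removed. Apply Lemma 2 with $z=v_\perp$. The data are invariant under rotations fixing $e_1$. So we may take $g_\perp=\chi e_N$, where $\chi^2$ is an independent chi-square variable with $N-1$ degrees of freedom.

Let $Z(\tau)$ be the partition function with $v$ uniform on the slice $\{v_N=\tau\}$. Then $Z(0)$ has the law of $Z_{N-1}$, and

$$p(x)=\frac{\gamma_N}{\chi}\Big(1-\frac{x^2}{\chi^2}\Big)^{(N-3)/2}\frac{Z(x/\chi)}{Z}\quad(|x|<\chi),\qquad \gamma_N\sim\sqrt{\frac N{2\pi}}. \tag{8}$$

At $x=0$ this gives $\mathbb E\log(Z/Z(0))=-\frac12\log2\pi-\mathbb E\log p(0)+o(1)$. With $\bar p$ in place of $p$, the right side tends to

$$\frac12\log(1-q)+\frac{q-R^2}{2(1-q)},$$

which is the rest of $\Phi$.

By Lemma 2, $\log p(0)-\log\bar p(0)\to0$ in probability. Both $\log\bar p(0)$ and $\log_+p(0)$ are bounded in $L^2$. It remains to show that $\log_+(1/p(0))$ is uniformly integrable.

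**Lemma 3.** *For $|\tau|<1$, $\ \|\log_+(Z(\tau)/Z(0))\|_2\le C(1+N\tau^2)$.*

*Proof.* Let $\bar Z(\tau)$ be the average of $Z(\tau)$ over the last coordinates of the samples. By Markov's inequality, $\log(Z(\tau)/\bar Z(\tau))$ exceeds $x$ with probability at most $e^{-x}$. So it suffices to compare $\bar Z(\tau)$ with $Z(0)$.

In dimension $N-1$, write $X=v\cdot S$. Then $\bar Z(\tau)$ is obtained from $Z(0)$ by replacing each factor $F(X)=f(\sigma(X+b))$ by

$$F_\tau(X)=\mathsf E_tF\big(\sqrt{1-\tau^2}\,X+\tau t\big).$$

Replace the factors one at a time. Each step changes the logarithm by at most $e^\beta|\langle F_\tau-F\rangle'|$, where $\langle\cdot\rangle'$ is built from the other factors. This measure is independent of $S$ and satisfies Lemma 1.

Let $a_j(b)$ be the coefficients of $F$ in the orthonormal Hermite basis, so $\sum_ja_j(b)^2\le1$. Those of $F_\tau$ are $(1-\tau^2)^{j/2}a_j(b)$, and $1-(1-\tau^2)^{j/2}\le j\tau^2$. For an unconditioned $S$ and $Q=v^1\cdot v^2$,

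$$\mathbb E_S\big(\langle F_\tau-F\rangle'\big)^2\le\tau^4\Big\langle\sum_jj^2|Q|^j\,|a_j(b^1)a_j(b^2)|\Big\rangle'\le\tau^4\big\langle(1-|Q|)^{-2}\big\rangle'\le C\tau^4.$$

Sum the $L^2$ norms over the at most $\alpha N$ steps. ∎

Put $W(x)=\log_+(p(x)/p(0))$. By (8), Lemma 3 and $\mathbb E(N/\chi^2)^2\le C$, we have $\|W(x)\|_2\le C(1+x^2)$. Since $\int p=1$ and $-p\log p\le\sqrt p$,

$$\log_+\frac1{p(0)}\le\int\big(pW+\sqrt p\big)\,dx.$$

Let $A_N$ be any events with probability tending to zero, and set $\varepsilon_N(x)=\|p(x)\mathbf 1_{A_N}\|_2$. Then $\varepsilon_N(x)\to0$ by Lemma 2, since $\bar p$ is bounded. The bivariate density in the formula for $\mathbb Ep(x)^2$ is centered with variances at most one, so $\varepsilon_N(x)\le Ce^{-x^2/4}$. By Cauchy–Schwarz and dominated convergence,

$$\mathbb E\Big[\mathbf 1_{A_N}\log_+\frac1{p(0)}\Big]\le\int\Big(C(1+x^2)\,\varepsilon_N(x)+\sqrt{\varepsilon_N(x)}\Big)dx\to0.$$

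This proves (i) and completes the proof of Theorem 1. ∎

## B WHEN DATA ARE SCARCE

We prove Proposition 2(a). Take $\alpha\le1$. Constants depend only on $\beta$ and $b_0$.

**Fixed bias.** Put $v^0=e_1$, $Q_{jk}=v^j\cdot v^k$ and $\bar Q=\mathbb E\langle Q\rangle$. Let

$$\Delta^2=\mathbb E\big\langle(Q_{01}-\bar Q_{01})^2+(Q_{12}-\bar Q_{12})^2\big\rangle.$$

By Lemma 1, for small $\alpha$ the off-diagonal entries of $\bar Q$ have modulus at most $1/8$.

Let $(X_j)_{j\ge0}$ be centered Gaussian with covariance $Q$. Write $F_j=f(\sigma(X_j+b))$ and, for $i\in\{0,2\}$,

$$V=\frac{\mathbf 1\{\sigma(X_0+b_0)>0\}}{c_\sigma}\,F_2\sum_{n\ge0}(n+1)\prod_{j=3}^{n+2}(1-F_j),$$

$$I_\sigma(Q)=\mathbb E_X[VF_1],\qquad J_{\sigma,i}(Q)=\sigma(1-e^{-\beta})\,\mathbb E_X\big[V\delta(X_1+b)(X_i-Q_{1i}X_1)\big].$$

Let $\langle\cdot\rangle_\sigma$ omit one sample of class $\sigma$. For $T=1$ or $T=Q_{1i}-\bar Q_{1i}$,

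$$\mathbb E\langle T\rangle=\mathbb E\langle TI_\sigma(Q)\rangle_\sigma,\qquad \mathbb E\langle TQ_{1i}\rangle=\sum_\sigma\alpha_\sigma\,\mathbb E\langle TJ_{\sigma,i}(Q)\rangle_\sigma+O(1/N). \tag{9}$$

Both identities expand $\langle f_\ell\rangle_\ell^{-2}$ by $x^{-2}=\sum_n(n+1)(1-x)^n$. The second is (6) in the variable $v^1$, with $a=v^i$ and the extra factor $T$, whose derivative is bounded. Also $I_\sigma(\bar Q)=1$, because under $\bar Q$ the variables $X_1,X_2,\dots$ are i.i.d. given $X_0$ and one common Gaussian.

We claim that each function $G=I_\sigma,J_{\sigma,i}$ is bounded and satisfies

$$|G(Q)-G(\bar Q)|\le\sum_{j<k}C_{jk}|Q_{jk}-\bar Q_{jk}|,\qquad\sum_{j<k}C_{jk}\le C. \tag{10}$$

The $n$th term of $G$ involves only indices up to $n+2$ and is bounded by $C(n+1)(1-e^{-\beta})^n$. This bound suffices if one of the relevant entries has $|Q_{jk}|>1/4$.

Otherwise, differentiate along the segment from $\bar Q$ to $Q$. We use Plackett's identity [13]: the derivative of a Gaussian expectation in the $(j,k)$ correlation is the expectation of $\partial_j\partial_k$ of the integrand. We apply it to smoothed steps, with bounds uniform in the smoothing.

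- For $I_\sigma$, two steps become delta functions. The corresponding bivariate density is bounded.
- For $J_{\sigma,i}$, first condition on $X_1=-b$, which gives a factor $\varphi(b)$. The variables $Y_j=(X_j-Q_{1j}X_1)/\sqrt{1-Q_{1j}^2}$ have unit variance and correlations of modulus at most $1/3$. The integrand is a multiple of $Y_i$ times step functions of the $Y_j$. The thresholds and correlations have derivatives $O(1+|b|)$ in $Q$, which $\varphi(b)$ absorbs. Differentiating in a threshold or a correlation creates at most two delta functions, whose mean against $1+|Y_i|$ is bounded.

Each partial derivative of the $n$th term is therefore at most $C(n+1)^2(1-e^{-\beta})^n$. Summing proves (10).

Take $T=Q_{1i}-\bar Q_{1i}$. Second moments of overlap fluctuations under $\mathbb E\langle\cdot\rangle_\sigma$ are at most $e^{2\beta}\Delta^2$. By (10) and Cauchy–Schwarz, the first identity in (9) gives $\mathbb E\langle T\rangle_\sigma=O(\Delta^2)$. The second then gives

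$$\Delta^2\le C\alpha\Delta^2+C/N.$$

So $\Delta\to0$ for small $\alpha$.

With $T=1$ we get $\bar Q_{1i}=\sum_\sigma\alpha_\sigma J_{\sigma,i}(\bar Q)+o(1)$. By (10), the right side is a contraction in $(\bar Q_{01},\bar Q_{12})$ for small $\alpha$. This pair is therefore Cauchy in $N$, and (RS) follows.

**Learned bias.** Partition $\mathbb R$ into finitely many intervals $I$ of Gaussian measure in $(0,\eta]$. Define $Z_I^+$ and $Z_I^-$ as the fixed-bias partition function $Z_b$ with each factor replaced by its supremum or infimum over $b\in I$. Then

$$Z_I^-\le Z_b\le Z_I^+\quad(b\in I),\qquad \max_I\pi(I)Z_I^-\le Z\le\max_IZ_I^+.$$

Changing one factor from its infimum to its supremum changes the mean logarithm by at most $e^\beta\eta/c_\sigma$. Hence $\mathbb E\log(Z_I^+/Z_I^-)\le C\eta N$.

Resampling one sample changes $\log Z_I^\pm$ by at most $\beta$, so its variance is $O(N)$. Expectation and the finite maximum therefore commute up to $o(N)$. Apply Theorem 1 to each $Z_b$, then let $\eta\to0$. ∎

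## C THE OPTIMAL TRAIN IMBALANCE

Use the variables

$$r=\frac R{\sqrt{1-q}},\qquad s^2=\frac{q-R^2}{1-q},\qquad d=\frac{\bar b-Rb_0}{\sqrt{1-q}},$$

so that $R=r/\sqrt{1+r^2+s^2}$. Put $z=y+b_0$, $g(x)=\mathsf E_t\psi'(x+st)$ and $g_\sigma=\mathsf E[g(\sigma d+r|z|)\mid\sigma]$. Equations (1)–(3) become

$$r=\alpha\varphi(b_0)\Big[\frac{\rho\,g(d)}{c_+}+\frac{(1-\rho)\,g(-d)}{c_-}\Big],\qquad s^2=\alpha\,\mathsf E\psi'(U)^2,\qquad \rho g_+=(1-\rho)g_-. \tag{11}$$

**Proof of Proposition 2(b).** Let $n$ be the density of $\mathcal N(0,1+s^2)$. Since $\psi'=(1-e^{-\beta})\varphi e^{-\psi}$, completing the square gives

$$g(x)=(1-e^{-\beta})\,n(x)\,\mathsf E_t\exp\Big[-\psi\Big(\frac x{1+s^2}+\frac{st}{\sqrt{1+s^2}}\Big)\Big].$$

Any solution of (11) has $s^2\le C\alpha$ and $0\le r\le C\alpha\,n(d)$. Thus $r(1+|d|)\le C\alpha$.

As $\alpha\to0$, the ratio $n(d+rz)/n(d)$ tends to one and is at most $e^{C\alpha|z|}$. The function $e^{-\psi}$ is continuous with finite limits at $\pm\infty$. Hence, uniformly over solutions,

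$$g_\sigma=(1-e^{-\beta})\,n(d)\big(e^{-\psi(\sigma d)}+o(1)\big).$$

The last equation of (11) now gives

$$\log\frac\rho{1-\rho}=\psi(d)-\psi(-d)+o(1). \tag{12}$$

The function $\psi(d)-\psi(-d)$ is odd and strictly increasing, with range $(-\beta,\beta)$. The claim follows. ∎

**Proof of Proposition 3.** By (12), for small $\alpha$ and $\rho$ near $1/2$, every solution has $(r,s^2,d)$ near zero. The equations are smooth in $s^2\ge0$ by the heat equation. The implicit function theorem gives $(r,s^2,\rho)$ as smooth functions of $(\alpha,d)$, with $\partial_d\rho>0$. This proves existence and uniqueness.

At $\alpha=0$, the common value $\rho\psi'(d)=(1-\rho)\psi'(-d)$ is even in $d$. Hence so are the limits of $r/\alpha$ and $s^2/\alpha$. At $\rho=1/2$ we have $d=O(\alpha)$, and therefore $\partial_dr$ and $\partial_ds^2$ are $O(\alpha^2)$.

Put $\mu_\sigma=\mathsf E[|z|\mid\sigma]=\varphi(b_0)/c_\sigma+\sigma b_0$ and $\zeta=-g'/g$. The following relations hold at $\rho=1/2$ up to $O(\alpha^2)$. Since $g_+=g_-$ and $g'(0)\ne0$,

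$$d+r\mu_+=-d+r\mu_-=:x_0.$$

Logarithmic differentiation of the last equation of (11) gives $2\partial_d\rho=\zeta(x_0)$. The first equation then gives

$$\partial_d\log R=\partial_d\log r=c_-\big[\zeta(x_0)-\zeta(d)\big]-c_+\big[\zeta(x_0)-\zeta(-d)\big]=r\,\zeta'(0)\,(c_-\mu_+-c_+\mu_-).$$

Here $r/\alpha$ has a positive limit, and $\zeta'(0)\to1-\psi'(0)^2>0$.

It remains to check the sign of the last factor. With $x=-b_0>0$,

$$c_+c_-(c_-\mu_+-c_+\mu_-)=k(x):=\varphi(x)(1-2H(x))-xH(x)(1-H(x)).$$

We have $k(0)=k(\infty)=0$ and $k''=\varphi\,(1-2H-4x\varphi)$. The bracket vanishes at zero, has derivative $(4x^2-2)\varphi$, and tends to one. So $k$ is first strictly concave and then strictly convex, which forces $k>0$ on $(0,\infty)$. ∎

## D FAILURE OF THE VARIATIONAL FORMULA

We prove Proposition 2(c). Fix a large constant $L$ and take

$$\beta=B^2,\qquad \alpha_+=L/B^2,\qquad \alpha_-=e^{B^2/2},$$

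with $B$ large. Below, $o(1)$ refers to $B\to\infty$ at fixed $L$, after $N\to\infty$. Put $\Phi_0=-L+\frac12(1-\log2)$, which exceeds $-L$.

**Upper bound on the free energy.** Write $v=(r,\theta)/\sqrt{1+r^2}$ with $\theta$ a unit vector. Write $S=(y,\xi)$ and $z=y+b_0$. The student predicts $+1$ exactly when $rz+\theta\cdot\xi>\kappa$, where $\kappa=rb_0-b\sqrt{1+r^2}$. Split $Z$ into three parts.

*Part 1: $|r|>e^L$.* This region has volume at most $e^{-LN+o(N)}$.

*Part 2: $|r|\le e^L$ and $\kappa\le B-1$.* A negative sample is misclassified if $|z|\le e^{-L}/2$ and $\theta\cdot\xi>B-\frac12$. This has probability $c\,H(B-\frac12)$, with $c>0$ independent of $B$. Since $\alpha_-H(B-\frac12)\to\infty$, this part of $Z$ has mean at most $e^{-LN}$ for large $B$.

*Part 3: $|r|\le e^L$ and $\kappa>B-1$.* Let $A$ be the set of correctly classified positive samples, and write $|A|=\nu N/B^2$ with $0\le\nu\le L$. The Gibbs weight is at most $e^{N(\nu-L)+o(N)}$. Summing the constraints over $A$ gives

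$$\theta\cdot\sum_{\ell\in A}\xi^\ell\ \ge\ |A|(B-1)-|r|\sum_{\ell\in A}z_\ell.$$

Put $\eta=B^{-1}\sqrt{\nu\log(eL/\nu)}$. There are at most $e^{N\eta^2}$ sets of size $|A|$. We use the bound $\mathbb P(\chi^2_n\ge n+2\sqrt{nx}+2x)\le e^{-x}$ of [14, Lemma 1], with $x=N\eta^2+\sqrt N$. With probability tending to one, for all $A$,

$$\Big|\sum_{A}\xi^\ell\Big|^2\le|A|N\big(1+2\eta+2\eta^2+O(N^{-1/4})\big),\qquad \sum_Az_\ell\le C\sqrt{|A|P_+}.$$

The second bound follows from Cauchy–Schwarz and the law of large numbers for $\sum z_\ell^2$ over the positive samples.

Thus $\theta$ lies in a cap whose angular radius has cosine asymptotically at least

$$\gamma=\frac{\big[\sqrt\nu\,(1-1/B)-C|r|\sqrt L/B\big]_+}{\sqrt{1+2\eta+2\eta^2}}.$$

The measure of this cap has exponential rate at most $\frac12\log(1-\gamma^2)_+$. There are at most $2^{LN/B^2}$ sets $A$. So the rate of Part 3 is at most

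$$\max_{|r|\le e^L,\ 0\le\nu\le L}\Big[\nu-L+\frac12\log\frac{(1-\gamma^2)_+}{1+r^2}\Big]+O(B^{-2}).$$

As $B\to\infty$, $\gamma^2\to\nu$ uniformly. The limiting problem has value $\Phi_0$ and unique maximizer $(r,\nu)=(0,\frac12)$, so the maximizers converge to that point. Near it, the bracket exceeds its limit by

$$\frac{\nu}{1-\nu}\Big(\frac{1+C|r|\sqrt{L/\nu}}B+\eta\Big)+O(B^{-2}).$$

Since $N^{-1}\log Z$ is bounded, bounds in probability pass to its mean. Combining the three parts,

$$\limsup_N\frac1N\mathbb E\log Z\le\Phi_0+\frac{1+\sqrt{\tfrac12\log(2eL)}+o(1)}B. \tag{13}$$

**Lower bound on the formula.** Take $R=0$ and $b=-B-1$. By Jensen's inequality, $\psi(u)\ge-\beta H(u)$. So the negative class contributes at least $-\alpha_-\beta H(B+1)=o(1/B)$ to $\Phi$.

For the positive class, $U=(\sqrt q\,t-B-1)/\sqrt{1-q}$. Define $t_L$ by $H(t_L)=1/(2L)$. For $t\le t_L$ use $\psi\ge-\beta$. For $t>t_L$ use

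$$\psi(U)\ge\log H(-U)\ge-U^2/2-\log(1+|U|)-C.$$

The last two terms cost $O(B^{-2}\log B)/(1-q)$ in $\Phi$. Since $\mathsf E[t\mid t>t_L]\ge t_L$, we get, uniformly in $q\in[0,1)$,

$$\Phi(q,0,-B-1)\ge\frac12-L+\frac12\log(1-q)+\frac{q-\frac12+(\sqrt q\,t_L-1-o(1))/B}{2(1-q)}.$$

The right side diverges as $q\to1$, uniformly for large $B$. Its limit as $B\to\infty$ has minimum $\Phi_0$, attained only at $q=\frac12$. Therefore

$$\inf_q\Phi(q,0,-B-1)\ge\Phi_0+\frac{t_L/\sqrt2-1-o(1)}B. \tag{14}$$

As $L\to\infty$, the coefficient of $1/B$ is asymptotic to $\sqrt{\log L}$ in (14) and to $\sqrt{\frac12\log L}$ in (13). Choosing $L$ large and then $B$ large gives the strict inequality. ∎
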